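\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lz}{\lambda_{\mathrm{ZF}}}
\newcommand{\lp}{\lambda_{\mathrm{PZF}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

\title{\LARGE\bf More Missing Entries Can Help: A Sharp Threshold\\
for Sparse Subspace Clustering Without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On complete data, Sparse Subspace Clustering (SSC) is subspace preserving however large its Lasso parameter $\lambda$ is. On incomplete data, the guarantees of Tsakiris and Vidal for zero-filled SSC and for projected zero-filled SSC both put an upper limit on $\lambda$. We determine when this limit can be removed. Consider $N$ points on random subspaces of $\R^D$, about $M\gg D$ on each, with every entry missing independently with probability $\omega$. For the projected method there is a sharp threshold at $\omega_*=\log N/\log^2(M/D)$, and the good side is the one with \emph{more} missing entries. Above $\omega_*$ the whole Lasso path is subspace preserving, including the equality-constrained program at its end. Below $\omega_*$ every large $\lambda$ produces a false connection, and for $\omega$ of order $\omega_*$ we find the largest admissible $\lambda$ with its constant. Without the projection the limit cannot be removed at any missing rate in our range. In particular, for every fixed $\omega\in(0,1)$ and suitable $M=D^{1+o(1)}$, exact self-expression succeeds with the projection and fails without it. In this random model, that decides a comparison left open by Wang, Aeron and Aggarwal.
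\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{S}{ubspace} clustering asks for a partition of a dataset into groups that each span a low-dimensional linear subspace. Sparse Subspace Clustering (SSC) \cite{EV} regresses every point on the others with an $\ell_1$ penalty, and links it to the points that receive non-zero coefficients. A parameter $\lambda$ weighs the squared residual, and $\lambda=\infty$ stands for exact self-expression. The basic theoretical question is whether all links stay within a subspace. It has been studied in depth for clean data \cite{SC} and for noisy data \cite{SEC,WX}.

When entries are missing, one can replace them by zeros (ZF-SSC). One can in addition discard the coordinates that are unobserved in the point being expressed (PZF-SSC) \cite{YRV}. Tsakiris and Vidal \cite{TV} proved guarantees for both methods, with a better constant for the second. They traced the gain to the fact that, after the projection, the point being expressed lies exactly in the projected subspace. Charles, Jalali and Willett \cite{CJW} obtained a guarantee of the same order for ZF-SSC. Other results concern a pattern shared by all points \cite{WWS}, or the thresholding of inner products \cite{HB}.

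These guarantees leave two related questions. First, both \cite{TV} and \cite{CJW} confine $\lambda$ to a bounded interval, although complete data need no upper limit. Is the limit necessary? Second, the comparison in \cite{TV} is between two sufficient conditions. Does ZF-SSC actually fail where PZF-SSC succeeds? For $\lambda=\infty$, the second question was raised by Wang, Aeron and Aggarwal \cite[\S IV-B]{WAA}. Their simulations strongly favor the projection, but their deterministic conditions do not rank the two programs.

In this paper we answer both questions for random subspaces and random patterns. For PZF-SSC, the upper limit disappears once the missing rate \emph{exceeds} an explicit threshold, and it is necessary below that threshold (Theorem \ref{thm:PZF}). For ZF-SSC, it is necessary at all the missing rates that we consider (Theorem \ref{thm:ZF}). The observation of \cite{TV} therefore has a larger effect than a constant factor: it can make tuning unnecessary. This happens only at missing rates far above those that their theorem covers.

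The main step is an asymptotic formula for the norm of the dual vector of PZF-SSC (Theorem \ref{thm:norm}). Its closest relatives concern Gaussian matrices. They are the analysis of minimum $\ell_1$-norm interpolation by Wang, Donhauser and Yang \cite{WDY}, and Fleury's description of the facets of Gaussian polytopes \cite{Fl}. Our columns are masked vectors of a low-dimensional subspace, so these results do not apply. We use Gordon's inequality \cite{Go,TOH} after a Lindeberg-type comparison, in the manner of \cite{OT,HS}, and we take from Oymak and Tropp \cite{OT} the idea of treating the few large coordinates separately. The version needed here allows unequal variances and polynomially many columns, and it has exponentially small failure probability.

In \S\ref{sec:notation} we fix the model, and in \S\ref{sec:review} we recall what is known. The main results are in \S\ref{sec:main} and the formula for the dual vector is in \S\ref{sec:norm}. Proofs are in \S\ref{sec:proofs}, with the auxiliary probabilistic lemmas in the appendix.

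\subsection{Notation and Main Objects}\label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{c}_0$ for the number of non-zero entries of $c$, and $\odot$ for the entrywise product. We put $\hat a=a/\norm a$ and $\ell=\log D$.

\begin{dfn}\label{dfn:objects}
The following objects are used throughout.
\begin{enumerate}
\item {\bf The complete data:} There are $n\ge2$ independent, uniformly distributed $d$-dimensional subspaces of $\R^D$. Each carries $M+1$ independent uniform unit vectors, and $N=n(M+1)$. The points of the first subspace are $x_j=U\hat a_j$, $0\le j\le M$. Here $U\in\R^{D\times d}$ is a uniformly distributed matrix with orthonormal columns, and the $a_j$ are independent standard Gaussian vectors. All other points are called \emph{outside points}.

\item {\bf The missing entries:} Independently of everything else, each entry of each point is missing with probability $\omega$ and observed with probability $p=1-\omega$. A point $x$ with mask $b\in\{0,1\}^D$ has the zero-filled version $\bar x=b\odot x$. The mask of $x_j$ is $b_j=(b_{ij})_i$.

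\item {\bf The two methods:} We express $x_0$. Let $\Omega$ be the set of all coordinates for ZF-SSC, and the set of observed coordinates of $x_0$ for PZF-SSC. Restrict to the rows in $\Omega$ the vector $\bar x_0$, the matrix $[\bar x_1,\dots,\bar x_M]$ and the matrix of zero-filled outside points. Call the results $y$, $Y$ and $Y'$. The method solves
\begin{align}
\min_{c,c'}\ \norm c_1+\norm{c'}_1+\frac\lambda2\norm{y-Yc-Y'c'}^2 . \label{eq:primal}
\end{align}
For $\lambda=\infty$, the last term is replaced by the constraint $y=Yc+Y'c'$.

\item {\bf Success and failure:} A solution is \emph{subspace preserving} if $c'=0$. The method \emph{succeeds} at $\lambda$ if every optimal solution is subspace preserving, and \emph{fails} at $\lambda$ if none is.

\item {\bf The dual vectors:} Let $\cP=\{v\in\R^\Omega:\norm{Y^\top v}_\infty\le1\}$. The dual vector $v_\lambda$ is the maximizer of
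\begin{align}
\ip{y,v}-\norm v^2/(2\lambda)\quad\text{over } v\in\cP. \label{eq:dual}
\end{align}
For $\lambda=\infty$ we take the maximizer of least norm. When convenient, vectors of $\R^\Omega$ are extended by zeros.

\item {\bf The range of parameters:} Fix any $\kappa\in(0,1/2)$. We let $D\to\infty$ with
\begin{align}
D^\kappa\le d\le D^{1-\kappa},\qquad M\ge D\ell^4,\qquad N\le D^{1/\kappa},\qquad D^{-1/2}\le\omega\le1-\kappa. \label{eq:range}
\end{align}

\item {\bf The critical quantities:}
\begin{align}
L=\log\frac MD,\qquad \omega_*=\frac{\log N}{L^2},\qquad R_*=\sqrt{\frac{D}{2p\log N}} .
\end{align}
\end{enumerate}
\end{dfn}

A probability is \emph{negligible} if it is $O(D^{-K})$ for every $K$. The complement of an event of negligible probability holds \emph{with overwhelming probability} (w.o.p.). The positive constants $c_0,C$ may change from line to line. They depend only on $\kappa$ and on parameters declared to be fixed.

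\section{Review of Guarantees for Sparse Subspace Clustering}\label{sec:review}

The results of this section are for comparison and are not used in our proofs. Put $\rho=M/d$.

\subsection{SSC With Complete Data}

\begin{thm}[Complete data \cite{SC,WX}, in the form of {\cite[Theorem 2]{TV}}]\label{thm:complete}
Let $\omega=0$. Suppose that $\rho$ exceeds an absolute constant and that $96\,d\log N<D\log\rho$. Then for each $\lambda>\sqrt{16d/\log\rho}$, SSC succeeds at $\lambda$ with non-zero solutions, with probability at least $1-2/N^2-e^{-\sqrt\rho d}$.
\end{thm}

The conditions on $d$, $M$ and $N$ in \eqref{eq:range} imply these hypotheses. Thus $\lambda$ may be arbitrarily large when nothing is missing.

\subsection{SSC With Missing Entries}

Let $\zeta=\norm{Y^\top y}_\infty$, which is the same for both methods. The deterministic theorems of \cite{TV} give success when $\lambda$ lies in an interval $(1/\zeta,\lambda_{\max})$ whose right end is finite. Their probabilistic theorems allow any fixed pattern with $\omega D$ missing entries per point, under conditions that require $\omega<\log\rho/(32d)$. The guarantee of \cite{CJW} covers missing rates of the same order, with $\lambda$ of order $\sqrt{D/\log N}$.

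The left end $1/\zeta$ only serves to exclude the zero solution, which is not optimal when $\lambda>1/\zeta$. In our model $1/\zeta\le C\sqrt d$ w.o.p., as we check after \eqref{eq:bounded}. We therefore concentrate on the right end.

\section{The Admissible Values of $\lambda$ for Incomplete Data}\label{sec:main}

All statements from here on refer to the model of Definition \ref{dfn:objects}.

\subsection{PZF-SSC Theory}

\begin{thm}[PZF-SSC, sharp threshold]\label{thm:PZF}
Fix $\epsilon>0$.
\begin{enumerate}
\item If $\omega\ge(1+\epsilon)\omega_*$, then with probability at least $1-N^{-\epsilon+o(1)}$, PZF-SSC succeeds at every $\lambda\in(0,\infty]$.
\item If $\omega\le(1-\epsilon)\omega_*$, then w.o.p.\ PZF-SSC fails at every finite $\lambda\ge D\ell/(\omega\sqrt d)$. If $\omega\ge\ell^2/d$, it also fails at $\lambda=\infty$.
\item If $\epsilon\omega_*\le\omega\le(1-\epsilon)\omega_*$, put
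\begin{align}
\lp=\frac{D}{(\omega_*-\omega)\sqrt{2dL}} . \label{eq:lp}
\end{align}
With probability $1-o(1)$, PZF-SSC succeeds at every $\lambda\le(1-\epsilon)\lp$ and fails at every $\lambda\in[(1+\epsilon)\lp,\infty]$.
\end{enumerate}
\end{thm}

For example, with boundedly many subspaces and $M=D^2$, the threshold is $\omega_*\sim2/\log D$. If instead $\omega$ is a constant, exact self-expression starts to succeed at
\begin{align}
M=D\exp\Big((1+o(1))\sqrt{\log N/\omega}\Big)=D^{1+o(1)} . \label{eq:samples}
\end{align}
When $\omega\ge(2+\epsilon)\omega_*$, part 1 and a union bound show that all $N$ points succeed together. The affinity graph then has no false edge for any choice of the parameters.

Part 2 is a lower bound that reaches the missing rates covered by \cite{TV}, such as $\omega=D^{-1/3}$ with $d=D^{1/4}$. At those rates no refinement of the analysis can remove the upper limit on $\lambda$.

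The theorem also shows that performance at large $\lambda$ is not monotone in the amount of data. The method succeeds at $\omega=0$, fails for $D^{-1/2}\le\omega\le(1-\epsilon)\omega_*$, and succeeds again above $(1+\epsilon)\omega_*$. If $(1+\epsilon)\omega_*\le1-\kappa$, a failing instance is repaired by erasing observed entries at random. Informally, an exact fit from within the first subspace has to cancel the zero-filling errors of the points that it uses. The $\ell_1$ cost of this cancellation does not depend on the size of the errors. The cost of absorbing part of them with outside points does, and it is the cheaper option when the errors are small.

\subsection{ZF-SSC Theory}

\begin{thm}[ZF-SSC, the limit on $\lambda$ is necessary]\label{thm:ZF}
Fix $\epsilon>0$ and put
\begin{align}
\lz=\frac1{1-\omega}\sqrt{\frac{D}{2\omega\log N}} .
\end{align}
With probability $1-o(1)$, ZF-SSC fails at every finite $\lambda\ge(1+\epsilon)\lz$, and also at $\lambda=\infty$ if $\omega\ge\ell^2/d$. If $\omega\ge d\ell^2/D$, then with probability $1-o(1)$ it succeeds at every $\lambda\le(1-\epsilon)\lz$.
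\end{thm}

Here the point being expressed has a component orthogonal to its own subspace. The dual vector grows linearly in $\lambda$ along that component, and more points on the subspace do not stop this growth in time.

\subsection{A Comparison between PZF-SSC and ZF-SSC}

Since $\omega_*\ge\kappa/\ell$, the side conditions in Theorem \ref{thm:ZF} hold whenever $\omega\ge\epsilon\omega_*$. Hence, on the whole range $(1+\epsilon)\omega_*\le\omega\le1-\kappa$, the equality-constrained program succeeds with the projection and fails without it, with probability tending to one. This decides the comparison of \cite{WAA} in our model. It is consistent with their simulation, in which the projected program reached zero clustering error with $36\%$ of the entries observed, while the unprojected one still made errors with $95\%$ observed. Our statements are asymptotic, so they do not predict those particular percentages.

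\section{The Norm of the Dual Vector}\label{sec:norm}

Lemma 1 of \cite{TV} gives $\norm{v_\lambda}\le\norm y(2\lambda-1/\zeta)$. The growth of this bound in $\lambda$ produces the upper limits in that paper. For PZF-SSC the true norm levels off, at a value that we can compute. Put
\begin{align}
\delta=\frac\kappa{100},\qquad R_\infty^2=\frac{D}{2p\omega L^2}=\frac{\omega_*}{\omega}R_*^2,\qquad \lambda_0=\frac{D}{\omega\sqrt{2dL}} .
\end{align}

\begin{thm}[The dual path of PZF-SSC]\label{thm:norm}
Let $\omega\ge D^{-\delta/4}$ and fix $\eta>0$. W.o.p., for every $\lambda\in(0,\infty]$,
\begin{align}
\abs[\Big]{\frac{\norm{v_\lambda}^2}{R_\infty^2}-\frac1{1+\lambda_0/\lambda}}\le\eta,
\end{align}
and $v_\lambda$ is within distance $\eta R_\infty$ of a vector whose entries are at most $R_\infty D^{-1/4}$ in modulus.
\end{thm}

Lemma \ref{lem:criterion} below shows that false connections appear when $\norm{v_\lambda}$ crosses $R_*$. The threshold $\omega=\omega_*$ is the equation $R_\infty=R_*$.

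\section{Proofs}\label{sec:proofs}

Let $q=\abs\Omega$, and let $V\in\R^{q\times d}$ consist of the rows $u_i$, $i\in\Omega$, of $U$. Let $\Pi$ be the orthogonal projection of $\R^\Omega$ onto the orthogonal complement of the range of $V$. Put $A=[a_1,\dots,a_M]$ and $\epsilon_0=D^{-\kappa/3}$, and define
\begin{align}
\xi_{ij}=\sqrt{\frac Dd}\,\ip{u_i,a_j},\qquad Z_{ij}=\frac{b_{ij}-p}{\sqrt{p\omega}}\,\xi_{ij},\qquad s(v)=\frac{p}{\sqrt d}V^\top v,\qquad w(v)=\sqrt{\frac{p\omega}D}\,v .
\end{align}
The matrix $Z\in\R^{q\times M}$ has columns $z_1,\dots,z_M$. Writing $b_{ij}=p+(b_{ij}-p)$ gives
\begin{align}
\frac{\norm{a_j}}{\sqrt d}\,(Y^\top v)_j=\ip{a_j,s(v)}+\ip{z_j,w(v)} . \label{eq:split}
\end{align}
We work on the events of Lemma \ref{lem:typical} in the appendix, which hold w.o.p. By parts (a) and (d) of that lemma,
\begin{align}
v\in\cP\quad\Longrightarrow\quad \norm{A^\top s(v)+Z^\top w(v)}_\infty\le1+\epsilon_0,\qquad \norm{s(v)},\norm{w(v)}\le3,\qquad\norm v\le D. \label{eq:bounded}
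\end{align}
In particular $Y$ has rank $q$, so \eqref{eq:primal} is feasible for $\lambda=\infty$. Also $y/\zeta\in\cP$, and $\norm{V^\top y}\ge\ip{V\hat a_0,y}=\norm y^2\ge p/2$ w.o.p. Hence $1/\zeta\le C\sqrt d$.

We begin with three lemmas. The first two apply to both methods.

\begin{lem}\label{lem:path}
If $\lambda<\lambda'\le\infty$, then $\norm{v_{\lambda'}-v_\lambda}^2\le\norm{v_{\lambda'}}^2-\norm{v_\lambda}^2$. For $\lambda'=\infty$ this holds with any maximizer of \eqref{eq:dual} in place of $v_\infty$. Consequently, the dual vectors of norm at most $R$ have an $r$-net with at most $1+R^2/r^2$ points.
\end{lem}

\begin{proof}
Write $v=v_\lambda$ and $v'=v_{\lambda'}$. Optimality gives $\ip{y-v/\lambda,v'-v}\le0$ and $\ip{y-v'/\lambda',v-v'}\le0$. Adding these yields
$(1/\lambda-1/\lambda')\ip{v,v'-v}\ge\norm{v'-v}^2/\lambda'\ge0$,
and $\ip{v,v'-v}\ge0$ is the claimed inequality. For the net, group the dual vectors by the integer part of $\norm{v_\lambda}^2/r^2$.
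\end{proof}

\begin{lem}\label{lem:criterion}
Let $\lambda_1$ be deterministic, and fix a small $\eta>0$.
\begin{enumerate}
\item[(a)] Let $\lambda_1<\infty$. Outside an event of negligible probability, $\norm{v_{\lambda_1}}\ge(1+\eta)R_*$ implies failure at every $\lambda\in[\lambda_1,\infty)$, and also at $\lambda=\infty$ if $\omega\ge\ell^2/d$.
\item[(b)] Let $\lambda_1\le\infty$, fix $\theta>1$, and put $R=R_*/\sqrt\theta$. Let $\mathcal E$ be the event that every $v_\lambda$ with $\lambda\le\lambda_1$ has norm at most $R$ and is within $\eta R$ of a vector $v'$ with $\norm{v'}_\infty\le R/\ell^2$. The probability that $\mathcal E$ occurs and the method does not succeed at some $\lambda\le\lambda_1$ is at most $N^{1-\theta(1-C\eta)}$, where $C$ depends only on $\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the dual certificate argument of \cite{SC,WX}. The dual of \eqref{eq:primal} is \eqref{eq:dual} with the extra constraint $\norm{Y'^\top v}_\infty\le1$. If $\norm{Y'^\top v_\lambda}_\infty<1$, then $v_\lambda$ solves this dual, and complementary slackness gives success. If some optimal solution is subspace preserving, then the two duals have the same value, so some maximizer of \eqref{eq:dual} satisfies the extra constraint. The maximizers of \eqref{eq:dual} are independent of the outside points and their masks, and we condition on them.

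(a) Fix $v$ with $\norm v\ge(1+\eta)R_*$, and fix $\eta'$ much smaller than $\eta$. For a random mask $b$, the variable $\norm{b\odot v}^2/\norm v^2$ is at most $1$ and has mean $p$. It is therefore at least $(1-\eta')p$ with probability at least $\eta'p$. There are at least $N/2$ outside points, so $c_0N$ of them have such a mask, except with probability $e^{-c_0N}$.

For an outside point $x=U'\hat a$ we have $\ip{\bar x,v}=\ip{a,U'^\top(b\odot v)}/\norm a$. Except with probability $CNe^{-c_0d}$, all outside points satisfy
\[
\norm{U'^\top(b\odot v)}^2\ge(1-\eta')\frac dD\norm{b\odot v}^2,\qquad \norm a^2\le(1+\eta')d .
\]
Given the masks and the subspaces, the numerators are independent Gaussian variables. The largest of $c_0N$ independent standard Gaussians exceeds $(1-\eta')\sqrt{2\log N}$, except with probability $\exp(-N^{c_0})$. By the definition of $R_*$, it follows that
\[
\PP\big[\norm{Y'^\top v}_\infty<1+\eta/2\big]\le\exp(-D^{c_0}).
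\]
By Lemma \ref{lem:path}, all maximizers for $\lambda\ge\lambda_1$ have norm at least $(1+\eta)R_*$. By the same lemma and \eqref{eq:bounded}, those with finite $\lambda$ have an $\eta/4$-net of size $O(D^2)$. If $\omega\ge\ell^2/d$, those with $\lambda=\infty$ have such a net of size $\exp(O(\ell^3))$, by Lemma \ref{lem:face}. The columns of $Y'$ have norm at most $1$. A union bound thus shows that all these maximizers violate the extra constraint.

(b) Assume $\mathcal E$ and consider one outside point, with mask $b$. Take an $\eta R$-net of the dual path with at most $1+\eta^{-2}$ points, and the corresponding vectors $v'$. By Hoeffding's inequality, w.o.p.\ each of them satisfies $\norm{b\odot v'}^2\le p\norm{v'}^2+\eta^2R^2$. Hence $\norm{b\odot v_\lambda}\le(\sqrt p+4\eta)R$ for all $\lambda\le\lambda_1$.

The point itself is distributed as $\hat g$ with $g$ standard Gaussian in $\R^D$, and $\norm g\ge(1-\eta)\sqrt D$ w.o.p. By Lemma \ref{lem:path}, the increments of $\ip{g,b\odot v_\lambda}$ have no larger variance than those of Brownian motion at the times $\norm{v_\lambda}^2\le R^2$. By the Sudakov--Fernique inequality, the expected supremum of this process is at most $R=o(\sqrt D)$. Gaussian concentration gives
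\[
\PP\Big[\sup_{\lambda\le\lambda_1}\abs{\ip{g,b\odot v_\lambda}}\ge(1-\eta)\sqrt D\Big]\le2\exp\Big(-\frac{((1-\eta)\sqrt D-R)^2}{2(\sqrt p+4\eta)^2R^2}\Big)\le N^{-\theta(1-C\eta)} .
\]
A union bound over the outside points finishes the proof.
\end{proof}

For PZF-SSC we have $y=V\hat a_0$, which is the observation of \cite{TV}. Therefore
\begin{align}
\ip{y,v}=\frac{\sqrt d}p\ip{\hat a_0,s(v)} . \label{eq:value}
\end{align}
The component $\Pi v$ does not affect this value, and can be used to satisfy the constraints.

\begin{lem}\label{lem:lift}
For PZF-SSC, the following holds w.o.p. Let $\sigma\in(0,1]$, $r>0$, $K\ge1$ and $m=\sigma A^\top\hat a_0$. Suppose that
\begin{align}
\max_{\norm c_1\le1}\big\{\ip{m,c}-r\norm{\Pi Zc}\big\}\le K . \label{eq:lift}
\end{align}
Then $\cP$ contains a vector $v$ with $s(v)=\sigma\hat a_0/((1+2\epsilon_0)K)$ and $\norm{w(v)}\le r+\epsilon_0$.
\end{lem}

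\begin{proof}
By the minimax theorem there is $w=\Pi w$ with $\norm w\le r$ and $\norm{m+Z^\top w}_\infty\le K$. Let $v^\circ=(\sqrt d/p)V(V^\top V)^{-1}\hat a_0$. Then $s(v^\circ)=\hat a_0$, and $\norm{v^\circ}\le C\sqrt d$ by Lemma \ref{lem:typical}(b). So $\norm{w(v^\circ)}\le\epsilon_0$. Since $v^\circ$ does not depend on $b_1,\dots,b_M$, Hoeffding's inequality gives $\norm{Z^\top w(v^\circ)}_\infty\le C\ell^2\sqrt{d/D}\le\epsilon_0/2$ w.o.p. By \eqref{eq:split}, we may take
$v=\big(\sigma v^\circ+\sqrt{D/(p\omega)}\,w\big)/\big((1+2\epsilon_0)K\big)$.
\end{proof}

For $0<k<M$, define $t_k$ by $M\,\PP[\abs g>t_k]=k$, where $g$ is a standard Gaussian variable. Then $t_k^2\sim2\log(M/k)$ when $M/k\to\infty$.

\subsection{Proof of Theorem \ref{thm:PZF}}

We use Theorem \ref{thm:norm}, whose proof in \S\ref{sec:proofnorm} is independent of this subsection.

\emph{The case $\omega\ge D^{-\delta/4}$.} Since $\omega_*\ge\kappa/\ell$, this case includes parts 1 and 3.

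In part 1 we have $R_\infty^2\le R_*^2/(1+\epsilon)$. By Theorem \ref{thm:norm}, the event $\mathcal E$ of Lemma \ref{lem:criterion}(b) holds w.o.p.\ with $\lambda_1=\infty$, for every fixed $\theta\in(1,1+\epsilon)$ and every fixed $\eta$. This proves part 1.

In part 2, take $\lambda_1=D\ell/(\omega\sqrt d)$. Then $\lambda_0/\lambda_1\to0$ and $R_\infty^2\ge R_*^2/(1-\epsilon)$, so Lemma \ref{lem:criterion}(a) applies.

In part 3, the ratio $\omega_*/\omega$ stays in a compact subset of $(1,\infty)$. Up to an arbitrarily small error, $\norm{v_\lambda}^2/R_*^2$ equals $(\omega_*/\omega)/(1+\lambda_0/\lambda)$. This expression is $1$ at $\lambda=\lp$. It is at most $1-c_0$ at $(1-\epsilon)\lp$ and at least $1+c_0$ at $(1+\epsilon)\lp$. The two parts of Lemma \ref{lem:criterion} give the claim.

\emph{The case $\omega<D^{-\delta/4}$.} Only part 2 is concerned. With $\lambda_1$ as above, it suffices to show that $\norm{v_{\lambda_1}}>2R_*$ w.o.p. Write $s=s(v_{\lambda_1})$ and $w=w(v_{\lambda_1})$. Let $k_1=D/\ell^{10}$ and $k_2=D^{1-\delta/8}$. Since $M\le D^{1/\kappa}$, we have $t_{k_2}\ge(1+c_0)t_{k_1}$.

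The entries of $m=A^\top\hat a_0$ are independent standard Gaussians. W.o.p.\ $\norm m_\infty\le\ell$, and at most $2k_1$ entries exceed $t_{k_1}$ in modulus. A maximizer $c$ in \eqref{eq:lift} with $\sigma=r=1$ has $\norm{\Pi Zc}\le\ell$, because the maximum is non-negative. Lemma \ref{lem:spread} then gives
\[
\ip{m,c}\le t_{k_1}+C\ell^3\sqrt{k_1/D}\le t_{k_1}+1 .
\]
Lemma \ref{lem:lift} yields $v\in\cP$ with $\ip{y,v}=(1-o(1))\sqrt d/(pt_{k_1})$ and $\norm v^2/(2\lambda_1)\le C\sqrt d/\ell$. We compare $v$ with $v_{\lambda_1}$ in \eqref{eq:dual}, and use \eqref{eq:value} and $t_{k_1}\le C\sqrt\ell$. This gives
\begin{align}
\norm s\ge(1-o(1))/t_{k_1} . \label{eq:slower}
\end{align}

Now take a $D^{-2}$-net of the unit sphere of $\R^d$, of size $e^{O(d\ell)}$. For a net point $e$, let $T=\{j\ge1:\abs{\ip{a_j,e}}>t_{k_2}\}$. Then $k_2/2\le\abs T\le2k_2$, except with probability $2e^{-k_2/8}$. Given $U,A,\Omega$, the entries of the submatrix $Z_T$ are independent and centered. They have variance at most $\ell^2$ and modulus at most $C\ell/\sqrt\omega$. The matrix Bernstein inequality gives $\E\norm{Z_T}\le C\ell^2\sqrt D$. Talagrand's inequality for convex functions then gives
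\[
\norm{Z_T}\le C\ell^2\big(\sqrt D+\sqrt{d/\omega}\big),
\]
except with probability $e^{-d\ell^2}$. So w.o.p.\ these bounds hold at all net points.

Suppose that $\norm{v_{\lambda_1}}\le2R_*$, so that $\norm w\le\sqrt\omega$. Choose the net point nearest to $\hat s$. Then $\norm{Z_T^\top w}\le C\ell^2(\sqrt{\omega D}+\sqrt d)=o(\sqrt{k_2})$, so some $j\in T$ has $\ip{z_j,w}=o(1)$. By \eqref{eq:bounded}, $\abs{\ip{a_j,s}}\le1+o(1)$, and therefore $\norm s\le(1+o(1))/t_{k_2}$. This contradicts \eqref{eq:slower}. \qed

\subsection{Proof of Theorem \ref{thm:ZF}}

Here $V=U$. We may assume that $(1+\epsilon)^2\sqrt{1-\kappa}<1$. The entries $x_{ij}$ of $x_j$ satisfy $\abs{x_{ij}}\le2\ell/\sqrt D$.

Let $f=\Pi y$. Then $f=e-UU^\top e$, where $e_i=(b_{i0}-p)x_{i0}$. By Bernstein's inequality and Lemma \ref{lem:typical}(a), w.o.p.\ $\norm e^2=(1+o(1))p\omega$, and
\[
\abs{(UU^\top e)_k}\le\norm{u_k}^2\abs{e_k}+\abs[\Big]{\sum_{i\ne k}\ip{u_k,u_i}e_i}\le\frac{2d}D\abs{e_k}+\frac{C\ell^2\sqrt{\omega d}}D
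\]
for all $k$. Consequently
\begin{align}
\norm f^2=(1+o(1))p\omega,\qquad \norm f_\infty\le3\ell/\sqrt D,\qquad \lz\norm f=(1+o(1))R_* . \label{eq:f}
\end{align}

Next we find a multiple of $f$ in $\cP$. For $j\ge1$ we have $f\perp x_j$, so $\ip{\bar x_j,f}=\sum_i(b_{ij}-p)x_{ij}f_i$. Given $f$ and $x_j$, this sum has variance $p\omega\,\hat a_j^\top K\hat a_j$, where $K=U^\top\diag(f_i^2)U$ is independent of $a_j$. By Lemma \ref{lem:typical}(a) and \eqref{eq:f},
\[
\tr K=(1+o(1))\frac dD\norm f^2,\qquad \norm K_F^2=\sum_{i,k}f_i^2f_k^2\ip{u_i,u_k}^2\le C\ell^2\Big(\frac1{\omega D}+\frac1d\Big)(\tr K)^2 .
\]
By \eqref{eq:HW}, w.o.p.\ all these variances are $(1+o(1))(p\omega)^2/D$. The summands are at most $6\ell^2/D$ in modulus. Bernstein's inequality and a union bound give, with probability $1-o(1)$,
\[
\norm{Y^\top f}_\infty\le\frac1\Lambda:=(1+\epsilon)\,p\omega\sqrt{\frac{2\log N}D}+\frac{\ell^4}D=(1+\epsilon)\frac{\sqrt\omega}{\lz}+\frac{\ell^4}D .
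\]
Put $\lambda_1=(1+\epsilon)\lz$. By \eqref{eq:range} and the choice of $\epsilon$, we have $\lambda_1\le(1-c_0)\Lambda$ and $\sqrt d=o(\Lambda\norm f^2)$.

For $0\le\alpha\le\Lambda$ the vector $\alpha f$ lies in $\cP$, so $\ip{\lambda y-v_\lambda,\alpha f-v_\lambda}\le0$. With $\Delta=v_\lambda-\lambda f$, this reads
\begin{align}
\norm\Delta^2-(\alpha-\lambda)\ip{\Delta,f}\le\lambda\ip{U^\top y,U^\top v_\lambda}\le C\lambda\sqrt d, \label{eq:VI}
\end{align}
where the last step uses \eqref{eq:bounded}.

Taking $\lambda=\lambda_1$ and $\alpha=\Lambda$ gives $\ip{\Delta,f}\ge-o(\lambda_1\norm f^2)$. Hence $\norm{v_{\lambda_1}}\ge(1+\epsilon-o(1))R_*$, and Lemma \ref{lem:criterion}(a) proves the failure statement.

Finally, let $\omega\ge d\ell^2/D$ and $\lambda\le(1-\epsilon)\lz$. Taking $\alpha=\lambda$ in \eqref{eq:VI} gives $\norm{v_\lambda-\lambda f}^2\le C\lz\sqrt d=o(R_*^2)$. By \eqref{eq:f}, Lemma \ref{lem:criterion}(b) applies with $v'=\lambda f$, $R=(1-\epsilon/2)R_*$ and arbitrarily small $\eta$. \qed

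\subsection{Proof of Theorem \ref{thm:norm}}\label{sec:proofnorm}

Condition on $U$ and $\Omega$. Put $t=t_q$ and $\tau^2=2/t^4$, so that $t^2\sim2L$ and $c_0/\ell\le\tau=o(1)$. For a standard Gaussian variable $g$, let $\psi(\sigma^2)=\E(\sigma\abs g-1)_+^2$. Gaussian integration by parts gives $\psi'(\sigma^2)=\PP[\sigma\abs g>1]$, so $\psi$ is increasing and convex. As $z\to\infty$, we have $\E(\abs g-z)_+^2\sim2\PP[\abs g>z]/z^2$ and $\PP[\abs g>z]\sim\sqrt{2/\pi}\,e^{-z^2/2}/z$. Since $(t^{-2}+\alpha\tau^2)^{-1}=t^2-2\alpha+o(1)$, it follows that
\begin{align}
M\psi(t^{-2}+\alpha\tau^2)=(1+o(1))\,e^\alpha q\tau^2\qquad\text{uniformly for bounded }\alpha. \label{eq:psi}
\end{align}
Multiplying the argument of $\psi$ by $1+O(D^{-c_0})$ changes $\alpha$ by only $o(1)$.

Call a vector $z$ \emph{flat} if
\[
\norm z\le1,\qquad\norm z_\infty\le D^{\delta-1/2},\qquad\norm z_0\le D^{1+\delta}.
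\]
The next two lemmas bound $\cP$ from the outside and from the inside.

\begin{lem}\label{lem:outer}
Fix $\eta\in(0,1)$. W.o.p.\ the following holds for all $s\in\R^d$ and all $w=w'+w''\in\R^\Omega$, where $w'$ and $w''$ have disjoint supports, $w'$ is flat, $\norm{w''}_0\le D^{1-2\delta}$ and $\norm w\le2\tau$:
\begin{align}
\norm{A^\top s+Z^\top w}_\infty\le1\quad\Longrightarrow\quad\norm s^2+\norm w^2\le t^{-2}+\tau^2\log\big(\norm{w'}^2/\tau^2+\eta\big). \label{eq:outer}
\end{align}
\end{lem}

\begin{proof}
First fix a set $S\subset\Omega$ with $\abs S\le D^{1-2\delta}$, a vector $w''$ supported in $S$, a vector $s$ and a number $r\in[0,2\tau]$. Assume that $\norm s,\norm{w''}\le3$ and that
\begin{align}
\norm s^2+\norm{w''}^2+r^2\ge t^{-2}+\tau^2\log(r^2/\tau^2+3\eta/4). \label{eq:violate}
\end{align}
Let $m=A^\top s+Z^\top w''$, and let $h\in\R^M$ be an independent standard Gaussian vector. Define
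\[
\Delta_j=\min\{\abs{m_j+rh_j}-1,\ D^{\delta/4}\}\quad\text{if }\abs{m_j+rh_j}\ge1+D^{-\delta/2},\qquad\Delta_j=0\quad\text{otherwise}.
\]

Given $b_j$, the variable $m_j+rh_j$ is centered Gaussian. Its variance, averaged over $b_j$, is
\[
\norm s^2+\sum_i(w_i'')^2\frac Dd\norm{u_i}^2+r^2\ge(1-\epsilon_0)\big(\norm s^2+\norm{w''}^2+r^2\big).
\]
By Hoeffding's inequality, w.o.p.\ $\abs{m_j+rh_j}\le C\ell^2/\sqrt\omega\le D^{\delta/4}$. Its fourth moment is at most polynomial in $D$, so the cap $D^{\delta/4}$ changes $\E\Delta_j^2$ by a negligible amount. Without the cap, $\Delta_j\ge(\abs{m_j+rh_j}-1-D^{-\delta/2})_+$. Jensen's inequality for $\psi$, together with \eqref{eq:violate} and \eqref{eq:psi}, therefore gives
\[
\sum_j\E\Delta_j^2\ge(1-o(1))\,q\,(r^2+3\eta\tau^2/4).
\]
The variables $\E_h\Delta_j^2$ are independent and lie in $[0,D^{\delta/2}]$. By Chernoff's bound, their sum is at least $q(r^2+\eta\tau^2/2)$, except with probability $\exp(-D^{1-\delta})$. This event depends only on $A$ and on the rows $S$ of the masks, and we condition on these.

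A second use of Chernoff's bound shows that, with probability $1-o(1)$ over $h$,
\[
\sum_j\Delta_j^2\ge Q:=q(r^2+\eta\tau^2/4).
\]
In that case choose a minimal set $J$ with $\sum_{j\in J}\Delta_j^2\ge Q$. Then $\abs J\le1+QD^\delta\le D^{1+\delta}$. Let $c$ be the unit vector supported on $J$ whose entries are proportional to $\Delta_j\operatorname{sign}(m_j+rh_j)$. It is flat, since $\norm c_\infty\le D^{\delta/4}/\sqrt Q$, and it satisfies $\ip{m+rh,c}-\norm c_1\ge\sqrt Q$.

Apply Lemma \ref{lem:compare} with $\varphi=\ip{m,c}-\norm c_1$. Take for $\cW$ the flat vectors of norm $r$ that vanish on $S$, and for $\cC$ all flat vectors. We use the vector $c$ above when it exists, and $c=0$ otherwise. This shows that the expectation in that lemma is at least $(1-o(1))\sqrt Q-r\sqrt q\ge c_0\sqrt D/\ell$. Hence, except with total probability $2\exp(-D^{1-\delta})$,
\begin{align}
\min_{w'\in\cW}\max_{c\in\cC}\big\{\ip{A^\top s+Z^\top(w'+w''),c}-\norm c_1\big\}\ge1 . \label{eq:positive}
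\end{align}

Let $S$ range over all admissible sets, and let $s,w'',r$ range over $D^{-3}$-nets. There are $\exp(O(D^{1-2\delta}\ell))$ choices. So w.o.p.\ \eqref{eq:positive} holds for all choices that satisfy \eqref{eq:violate}.

Suppose now that $(s,w',w'')$ violates \eqref{eq:outer}. By Lemma \ref{lem:typical}(d), $\norm s\le2$. Let $S$ be the support of $w''$. Round $s$ and $w''$ to the nets, and shrink $w'$ so that its norm $r$ lies in the net. Then \eqref{eq:violate} holds. Since $\norm{a_j},\norm{z_j}\le D$, we still have $\norm{A^\top s+Z^\top(w'+w'')}_\infty\le1+CD^{-2}$. Flat vectors have $\norm c_1\le D$, so the left side of \eqref{eq:positive} is at most $C/D$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:inner}
Fix $\chi>0$ and $\nu<\log\chi-\chi$. Put $\sigma=t^{-1}+\nu t^{-3}$ and $r=\tau\sqrt\chi$. Then w.o.p.\ \eqref{eq:lift} holds with $K=1+D^{-\delta/5}$.
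\end{lem}

\begin{proof}
Let $m=\sigma A^\top\hat a_0$, so that $\norm m_\infty\le\ell$ w.o.p. Let $h\in\R^M$ be an independent standard Gaussian vector. The variables $m_j-rh_j$ are independent centered Gaussians of variance $t^{-2}+(\nu+\chi+o(1))\tau^2$, and $e^{\nu+\chi}<\chi$. By \eqref{eq:psi} and Chernoff's bound, applied after truncating the summands at $\ell^2$, w.o.p.
\begin{align}
\sum_j(\abs{m_j-rh_j}-1)_+^2\le(1-c_0)\,qr^2 . \label{eq:slack}
\end{align}
By Markov's inequality, w.o.p.\ $m$ is such that \eqref{eq:slack} holds w.o.p.\ over $h$. We condition on $a_0$ and $A$ with this property.

Fix a set $T$ of $k_0=\lceil D^{1-2\delta}\rceil$ columns, and condition on their masks. Let $\Pi_T$ be the orthogonal projection onto the vectors orthogonal to the range of $V$ and to all $z_j$, $j\in T$. Its rank is $(1-o(1))q$. Let $\cW$ be the flat vectors in its range that have norm at most $r$, and let $\cC$ be the flat vectors that vanish on $T$.

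For a standard Gaussian $g\in\R^\Omega$, w.o.p.\ $\norm{\Pi_Tg}^2=(1+o(1))q$ and $\norm{\Pi_Tg}_\infty\le\ell$. Then $w=r\Pi_Tg/\norm{\Pi_Tg}$ belongs to $\cW$. On the event \eqref{eq:slack}, every $c$ satisfies
\[
\norm c\ip{g,w}+\norm w\ip{h,c}+\norm c_1-\ip{m,c}\ge\norm c\Big(r\norm{\Pi_Tg}-\Big(\sum_j(\abs{m_j-rh_j}-1)_+^2\Big)^{1/2}\Big)\ge0 .
\]
On the exceptional event, the choice $w=0$ makes the left side at least $-\norm m\ge-\ell\sqrt M$ for $c\in\cC$. Apply Lemma \ref{lem:compare} in the order $\min_c\max_w$, with $\varphi=\norm c_1-\ip{m,c}$. The expectation there is at least $-1$. So, except with probability $\exp(-D^{1-\delta})$,
\begin{align}
\ip{m,c}-r\norm{\Pi_TZc}\le\norm c_1+2D^{1/2-\delta/4}\qquad\text{for all flat $c$ vanishing on $T$}. \label{eq:flatc}
\end{align}
There are at most $M^{k_0}$ sets $T$, so w.o.p.\ this holds for all of them.

Now let $c$ be a maximizer in \eqref{eq:lift}. The objective depends only on $(\ip{m,c},Zc)\in\R^{q+1}$, so by Carath\'eodory's theorem we may assume that $\norm c_0\le q+2$. The maximum is non-negative, so $\norm{\Pi Zc}\le\ell/r\le C\ell^2$. By Lemma \ref{lem:spread}, for $k\ge k_0$ the $k$ largest moduli of the entries of $c$ sum to at most $C\ell^2\sqrt{k/D}$. In particular, the $k$th largest is at most $C\ell^2/\sqrt{kD}$.

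Let $T$ index the $k_0$ largest entries, and put $\tilde c=c-c_T$. Then
\[
\norm{c_T}_1\le C\ell^2D^{-\delta},\qquad\norm{\tilde c}_\infty\le C\ell^2D^{\delta-1},\qquad\norm{\tilde c}^2\le C\ell^5/D .
\]
Thus $\sqrt D\,\tilde c/\ell^3$ is flat. Moreover $\norm{\Pi_TZ\tilde c}=\norm{\Pi_TZc}\le\norm{\Pi Zc}$. By \eqref{eq:flatc},
\[
\ip{m,c}-r\norm{\Pi Zc}\le\ell\norm{c_T}_1+\norm{\tilde c}_1+2\ell^3D^{-\delta/4}\le1+D^{-\delta/5}. \qedhere
\]
\end{proof}

We can now locate the dual vector. Define $\nu(v)$ and $\chi(v)$ by
\[
\ip{\hat a_0,s(v)}=t^{-1}+\nu(v)\,t^{-3},\qquad\norm{w(v)}^2=\chi(v)\,\tau^2 .
\]
Then $\norm v^2=(1+o(1))\chi(v)R_\infty^2$. By \eqref{eq:value}, $v_\lambda$ maximizes over $\cP$ the concave function
\[
\nu(v)-\mu\chi(v),\qquad\text{where}\quad\mu=\frac{D}{\lambda\omega t\sqrt d}=(1+o(1))\frac{\lambda_0}\lambda .
\]

Consider $v\in\cP$ with $\chi(v)\le2$. Obtain $w'$ from $w(v)$ by setting to zero the entries that exceed $D^{\delta-1/2}$ in modulus. There are at most $D^{1-2\delta}$ such entries. Put $\chi'(v)=\norm{w'}^2/\tau^2\le\chi(v)$. Note that $\norm{s(v)}^2\ge t^{-2}+\nu(v)\tau^2$. For any fixed $\eta'\in(0,1)$, Lemma \ref{lem:outer} applied to $(s(v),w(v))/(1+\epsilon_0)$ gives
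\begin{align}
\nu(v)-\mu\chi(v)\le\log(\chi'(v)+\eta')-(1+\mu)\chi(v)+o(1). \label{eq:upper}
\end{align}

Fix $\mu\ge0$, and let $\lambda$ be the corresponding parameter. On the region $0<\chi'\le\chi$, the function $\log\chi'-(1+\mu)\chi$ has a unique maximum, at $\chi'=\chi=1/(1+\mu)$. Call its value $\phi_\mu$. Lemmas \ref{lem:inner} and \ref{lem:lift} give $\tilde v\in\cP$ with $\chi(\tilde v)\le1+o(1)$ and $\nu(\tilde v)-\mu\chi(\tilde v)\ge\phi_\mu-\eta'$. By concavity, this lower bound holds on the whole segment from $\tilde v$ to $v_\lambda$.

Fix a small $\eta''>0$. If $\eta'$ is small enough, \eqref{eq:upper} and compactness force every point of the segment with $\chi\le2$ to have both $\chi$ and $\chi'$ within $\eta''$ of $1/(1+\mu)$. In particular, no point of the segment has $\chi=2$. By continuity $\chi(v_\lambda)<2$, so the conclusion applies to $v_\lambda$.

This gives the norm of $v_\lambda$. It also gives $\norm{w(v_\lambda)-w'}^2\le2\eta''\tau^2$, while $\norm{w'}_\infty/\tau=o(D^{-1/4})$. Both assertions of the theorem therefore hold for each fixed $\mu$, with arbitrarily small error.

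Finally, apply this to the finitely many $\mu$ with $1/(1+\mu)\in\{1/k,2/k,\dots,1\}$, where $k$ is a large fixed integer. By Lemma \ref{lem:path}, $\norm{v_\lambda}$ is monotone in $\lambda$, and every $v_\lambda$ is within $2R_\infty/\sqrt k$ of one of these dual vectors or of $0$. This extends both assertions to all $\lambda$. \qed

\section{Conclusions}

For random subspaces and random patterns, the upper limit on $\lambda$ in the guarantees for SSC with missing entries is necessary for ZF-SSC. For PZF-SSC it is necessary below the missing rate $\log N/\log^2(M/D)$ and unnecessary above it. Like the guarantees that they complement, these results concern false connections; they do not address the connectivity of the graph or the error of the spectral step. We have not treated $\omega<D^{-1/2}$ or $\omega\to1$, and our failure statements at the single value $\lambda=\infty$ require $\omega\ge\log^2(D)/d$.

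\appendix

Besides the inequalities of Chernoff, Hoeffding, Bernstein and Khintchine, we use the following standard facts \cite{BLM,LT,Tr}.
\begin{itemize}
\item A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{\gamma(f-\E f)}\le e^{\gamma^2/2}$ for real $\gamma$. A convex $1$-Lipschitz function of independent variables in $[-B,B]$ exceeds its mean by $CB\sqrt z$ with probability at most $e^{-z}$ (Talagrand).
\item Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum (Sudakov--Fernique).
\item For a symmetric matrix $K$ and a standard Gaussian vector $g$,
\begin{align}
\PP\big[\abs{g^\top Kg-\tr K}>2\norm K_F\sqrt z+2\norm Kz\big]\le2e^{-z}. \label{eq:HW}
\end{align}
\item A sum of independent positive semidefinite $k\times k$ matrices of norm at most $B$, whose mean is at least $zI$, is at least $zI/2$ except with probability $ke^{-z/(8B)}$ (matrix Chernoff).
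\item A matrix with at most $k$ rows and columns, whose entries are independent and centered with variance at most $\sigma^2$ and modulus at most $B$, has expected norm $O(\sigma\sqrt{k\log k}+B\log k)$ (matrix Bernstein).
\item For independent random vectors $X_i$, independent signs $\varepsilon_i$ and $k\ge1$, the $L^k$ norm of $\sup_z\abs{\sum_i(\abs{\ip{X_i,z}}-\E\abs{\ip{X_i,z}})}$ is at most four times that of $\sup_z\abs{\sum_i\varepsilon_i\ip{X_i,z}}$ (symmetrization and contraction).
\end{itemize}
We realize $U$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ has independent standard Gaussian rows $\gamma_i$.

\begin{lem}\label{lem:typical}
For either method, the following hold w.o.p.
\begin{enumerate}
\item[(a)] We have $q\ge pD/2$. For all $i\ne k$ and $0\le j\le M$, the numbers $\norm{a_j}^2/d$ and $D\norm{u_i}^2/d$ lie in $[1-\epsilon_0,1+\epsilon_0]$, and $\abs{\ip{u_i,u_k}}\le\ell\sqrt d/D$ and $\abs{\xi_{ij}}\le\ell$.
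\item[(b)] For all $e\in\R^d$, $\norm{Ve}_1\ge c_0\sqrt D\norm e$, and hence $\norm{Ve}\ge c_0\norm e$.
\item[(c)] For all $\phi\in[-1,1]^\Omega$ and $\phi'\in[-1,1]^M$ with $\norm{\phi'}_0\le D^{1+\delta}$, we have $\abs{\sum_{i,j}\phi_i\phi'_j(\xi_{ij}^2-1)}\le D^{2-\kappa/4}$.
\item[(d)] For all $s$ and $w$, $\norm{A^\top s+Z^\top w}^2\ge\frac M4(\norm s^2+\norm w^2)$.
\end{enumerate}
The events (a)--(c) do not involve $b_1,\dots,b_M$.
\end{lem}

\begin{proof}
(a) Use Chernoff's bound, \eqref{eq:HW}, and the concentration of the length of a random projection. Apply the last to the coordinate vectors and to their pairwise sums and differences. Given $U$, the variable $\xi_{ij}$ is Gaussian with variance $D\norm{u_i}^2/d$.

(b) By symmetrization and contraction, $\sup_{\norm e=1}\abs{\norm{\Gamma_\Omega e}_1-q\sqrt{2/\pi}}$ has mean at most $4\sqrt{qd}=o(q)$. It is a $\sqrt q$-Lipschitz function of $\Gamma$, and $\norm\Gamma\le2\sqrt D$ w.o.p.

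(c) It suffices to consider entries in $\{0,\pm1\}$, which leaves $\exp(O(D^{1+\delta}\ell))$ choices. For each choice, given $U$ and $\Omega$, the sum has mean at most $\epsilon_0D^{2+\delta}$ in modulus. Up to a constant, it is a quadratic form in $A$ whose matrix has norm at most $D/d$ and rank at most $dD^{1+\delta}$. By \eqref{eq:HW} with $z=D^{1+\delta}\ell^2$, w.o.p.\ all deviations are $O(D^{2+\delta}\ell/\sqrt d)$.

(d) Given $U$ and $\Omega$, the vectors $(a_j,z_j)$ are independent. Their second moment matrix is diagonal, with entries at least $1-\epsilon_0$. W.o.p.\ $\sum_i(b_{ij}-p)^2\le2p\omega D$, so their squared norms are at most $3\ell^2D$. Replacing longer vectors by zero changes the second moments negligibly. The matrix Chernoff bound then gives failure probability at most $2D\exp(-c_0M/(\ell^2D))$.
\end{proof}

\begin{lem}\label{lem:face}
If $\omega\ge\ell^2/d$, then for either method w.o.p.\ the maximizers of \eqref{eq:dual} with $\lambda=\infty$ lie in an affine space of dimension at most $\ell^2$.
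\end{lem}

\begin{proof}
We use the following fact twice. Consider finitely many vectors $K_jg_j$, with fixed matrices $K_j$ and independent standard Gaussian vectors $g_j$. Almost surely, the span of every minimal linearly dependent subfamily is the sum of the ranges of its matrices $K_j$. Indeed, each member lies in the span of the others, and this has probability zero unless that span contains the whole range of its matrix.

Choose a minimizer of $\norm c_1$ subject to $Yc=y$ whose support $T$ indexes linearly independent columns. These columns and $y$ form a minimal dependent family. By the fact, applied to the $a_j$, their span is the column space of $H=[\diag(b_j)\Gamma]_{j\in T}$, restricted to the rows in $\Omega$. So $H$ has rank $\abs T$. W.o.p.\ every mask has at least $d$ ones in $\Omega$, and then $\abs T\ge d$.

By complementary slackness, two maximizers of \eqref{eq:dual} differ by a linear relation among the rows of $H$. These rows are $\beta_i\otimes\gamma_i$, where $\beta_i=(b_{ij})_{j\in T}$.

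Suppose that the non-zero rows are dependent, and take a minimal dependent set $I$ of them. By the fact, applied to the $\gamma_i$ for every possible $T$, their span has dimension $dr$, where $r\ge1$ is the rank of $(b_{ij})_{i\in I,j\in T}$. Thus $\abs I,\abs T\ge dr$, and the mask matrix has a $dr\times dr$ submatrix of rank $r$. Such a submatrix is determined by the rows and columns through an invertible $r\times r$ minor. This event therefore has probability at most
\[
\sum_{r\ge1}(DM)^{dr}\exp\big(-\min\{\omega,\kappa\}(d-1)^2r^2\big),
\]
which is negligible.

Otherwise, the dimension of the space of relations is the number of zero rows. If it exceeds $\ell^2$, the mask matrix has a zero submatrix of size $\lceil\ell^2\rceil\times d$. This has probability at most $D^{\lceil\ell^2\rceil}M^d(1-\kappa)^{d\ell^2}$, which is also negligible.
\end{proof}

The next lemma is a robust null space property. Its proof is an empirical process argument of the kind used in the small-ball method \cite{Me}.

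\begin{lem}\label{lem:spread}
W.o.p., for all $c\in\R^M$, all $k\ge1/\omega$ and all sets $T$ with $\abs T\le k$,
\[
\norm{c_T}_1\le C\sqrt{k/D}\,\big(\norm{\Pi Zc}+\ell^2\norm c_1\big).
\]
\end{lem}

\begin{proof}
Condition on $U,A,\Omega$ as in Lemma \ref{lem:typical}(a),(b), and let $f(c,e)=\norm{Zc+Ve}_1$. By Jensen's inequality, $\E f\ge\norm{Ve}_1\ge c_0\sqrt D\norm e$. Likewise $2\E f\ge\E\norm{(Z-Z')c_T}_1$ for an independent copy $Z'$.

In a fixed row, the differences $b_{ij}-b'_{ij}$ are independent random signs times Bernoulli variables $\iota_j$ of mean $2p\omega$. For real numbers $\alpha_j$, the inequalities of Khintchine, Cauchy--Schwarz and Jensen give
\[
\sqrt2\,\E\abs[\Big]{\sum_{j\in T}(b_{ij}-b'_{ij})\alpha_j}\ge\E\Big(\sum_{j\in T}\iota_j\alpha_j^2\Big)^{1/2}\ge\E\frac{\sum_{j\in T}\iota_j\abs{\alpha_j}}{(\sum_{j\in T}\iota_j)^{1/2}}\ge\frac{2p\omega}{\sqrt{1+2p\omega k}}\sum_{j\in T}\abs{\alpha_j},
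\]
with the convention $0/0=0$. Take $\alpha_j=\xi_{ij}c_j/\sqrt{p\omega}$ and sum over $i$. By Lemma \ref{lem:typical}(b), $\sum_i\abs{\xi_{ij}}\ge c_0D$. We conclude that
\[
\E f(c,e)\ge c_0D\norm{c_T}_1/\sqrt k+c_0\sqrt D\norm e .
\]

Let $W$ be the supremum of $\abs{f-\E f}$ over $\ell^2\sqrt D\norm c_1+\ell\sqrt d\norm e\le1$. By symmetrization and contraction, its $L^{\ell^2}$ norm is at most four times that of
\[
\frac{\norm{Z^\top\varepsilon}_\infty}{\ell^2\sqrt D}+\frac{\norm{V^\top\varepsilon}}{\ell\sqrt d}.
\]
By Bernstein's inequality, each coordinate of $Z^\top\varepsilon$ has $L^{\ell^2}$ norm $O(\ell^2\sqrt D+\ell^3/\sqrt\omega)=O(\ell^2\sqrt D)$. Taking the maximum costs a factor $M^{1/\ell^2}=O(1)$. By Khintchine's inequality, $\norm{V^\top\varepsilon}$ has $L^{\ell^2}$ norm $O(\ell\sqrt d)$. Markov's inequality now gives $W\le C$, except with probability $e^{-\ell^2}$.

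Since $\ell\sqrt d=o(\sqrt D)$, we obtain $f(c,e)\ge c_0D\norm{c_T}_1/\sqrt k-C\ell^2\sqrt D\norm c_1$. Finally, choose $e$ with $Zc+Ve=\Pi Zc$, so that $f(c,e)\le\sqrt D\norm{\Pi Zc}$.
\end{proof}

\begin{lem}\label{lem:compare}
Let $\omega\ge D^{-\delta/4}$, and condition on $U,A,\Omega$ as in Lemma \ref{lem:typical}(a),(c). Let $\cW\subset\R^\Omega$ and $\cC\subset\R^M$ be non-empty compact sets of flat vectors, and let $\varphi(w,c)$ be $D^{C}$-Lipschitz. Let $g,h$ be independent standard Gaussian vectors. Except with probability $\exp(-D^{1-\delta})$,
\[
\min_{w\in\cW}\max_{c\in\cC}\{w^\top Zc+\varphi\}\ \ge\ \E\min_{w\in\cW}\max_{c\in\cC}\big\{\norm c\ip{g,w}+\norm w\ip{h,c}+\varphi\big\}-D^{1/2-\delta/4}.
\]
The same holds with $\min_c\max_w$ on both sides. The sets and $\varphi$ may depend on the masks in a prescribed set of rows on which all of $\cW$ vanishes, or of columns on which all of $\cC$ vanishes.
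\end{lem}

\begin{proof}
The last assertion follows by conditioning, since those entries do not occur in $w^\top Zc$. The argument is the same for the two orders, and we treat the first.

Let $\Phi(H)=\min_w\max_c\{w^\top Hc+\varphi\}$, and let $G$ be a standard Gaussian matrix. Gordon's inequality \cite{Go,TOH} states that the expectation in the lemma is at most $\E\min_w\max_c\{w^\top Gc+g_0\norm w\norm c+\varphi\}$, where $g_0$ is an independent standard Gaussian variable. This is at most $\E\Phi(G)+1$. It remains to compare $\Phi(Z)$ with $\E\Phi(G)$.

\emph{Smoothing.} Replace $\cW$ and $\cC$ by nets of sufficiently small polynomial mesh. This changes $\Phi(Z)$ and $\E\Phi(G)$ by $o(1)$, and the nets have size $\exp(O(D^{1+\delta}\ell))$. Put
\[
\alpha=D^{2\delta-1},\qquad\beta=D^{1/2+2\delta},\qquad\gamma=D^{1/2-\delta/2},\qquad B=\ell/\sqrt{p\omega}.
\]
Then $\abs{w_ic_j}\le\alpha$, $\abs{Z_{ij}}\le B$ and $\alpha\beta B\le1$. Define
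\[
S_w=\sum_ce^{\beta(w^\top Hc+\varphi(w,c))},\qquad f(H)=-\frac1\beta\log\sum_wS_w^{-1},\qquad F=e^{-\gamma f}.
\]
We have $\abs{f-\Phi}\le C\ell D^{1/2-\delta}$.

\emph{Derivatives.} Let $\pi(w,c)$ be the probability measure proportional to $S_w^{-2}e^{\beta(w^\top Hc+\varphi(w,c))}$. Write $[\,\cdot\,]$ for its average and $[\,\cdot\,]_w$ for its conditional average given $w$. Fix $i,j$, let $\partial=\partial/\partial H_{ij}$, and put $X=w_ic_j$. Direct differentiation gives
\[
\partial f=[X],\qquad\partial\log\pi=\beta\big(X-2[X]_w+[X]\big),\qquad\partial^2f=\beta\big([X^2]-2[[X]_w^2]+[X]^2\big).
\]
In particular, $f$ is $1$-Lipschitz in the Frobenius norm. One more differentiation gives $\abs{\partial^3f}\le C\beta^2\alpha[X^2]$. Since $\gamma\le\beta$, it follows that
\[
\partial^2F=F\big(\gamma^2[X]^2-\gamma\,\partial^2f\big),\qquad\abs{\partial^3F}\le C\gamma\beta^2\alpha F[X^2].
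\]
Because $\alpha\beta B\le1$, changing $H_{ij}$ by at most $2B$ changes $F[X^2]$ by at most a constant factor.

\emph{Interpolation.} Let $H_\vartheta=\sqrt\vartheta Z+\sqrt{1-\vartheta}\,G$. For a smooth function $\phi$, Taylor's formula gives
\[
\abs{\E Z_{ij}\phi(Z_{ij})-\xi_{ij}^2\E\phi'(Z_{ij})}\le2B^3\sup_{[-B,B]}\abs{\phi''}.
\]
Together with Gaussian integration by parts and $\sum_{i,j}[w_i^2c_j^2]\le1$, this yields
\[
\frac{\mathrm d}{\mathrm d\vartheta}\E F(H_\vartheta)=\frac12\E\sum_{i,j}(\xi_{ij}^2-1)\,\partial_{ij}^2F+O(\gamma\beta^2\alpha B^3)\,\E F .
\]
The sum on the right is $F$ times a linear combination of expressions $\sum_{i,j}(\xi_{ij}^2-1)w_iw_i'c_jc_j'$. The absolute values of the coefficients add up to at most $5\gamma\beta$. By Lemma \ref{lem:typical}(c), each expression has modulus at most $\alpha^2D^{2-\kappa/4}$. Since $\delta=\kappa/100$, both $\beta\alpha^2D^{2-\kappa/4}$ and $\beta^2\alpha B^3$ are at most $D^{1/2-\delta}$. Integrating in $\vartheta$ and using Gaussian concentration, we get
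\[
\E e^{-\gamma f(Z)}\le e^{C\gamma D^{1/2-\delta}}\,\E e^{-\gamma f(G)}\le\exp\big(-\gamma\E f(G)+\gamma^2/2+C\gamma D^{1/2-\delta}\big).
\]
By Markov's inequality, $f(Z)\ge\E f(G)-\frac12D^{1/2-\delta/4}$, except with probability $\exp(-\frac14D^{1-3\delta/4})\le\exp(-D^{1-\delta})$. The smoothing errors are $o(D^{1/2-\delta/4})$, and the lemma follows.
\end{proof}

\end{document}
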